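# UNIVERSALITY AND LATTICE HARDNESS OF THE CUTSET BOUND FOR NETWORK LOADING

Claude

*Autonomous unpublished manuscript*

## Abstract

The network loading problem asks for the cheapest way to install facilities of capacities 1 and $C$ on the arcs of a network so as to carry given demands. Cutset inequalities are among its most useful cutting planes, but they are hard to separate. This paper asks whether any tractable relaxation is always at least as strong as they are.

We prove three results. (i) When $C$ is part of the input, the first Chvátal closure of every nonempty rational polytope $\{z\in[0,1]^n: Mz=h\}$ is an affine image of a face of the cutset relaxation of an instance of polynomial size. (ii) For every fixed $C\ge2$, linear and semidefinite relaxations that imply the cutset inequalities need superpolynomial size in the worst case. (iii) Fix $C\ge4$, and assume that the length of a shortest vector of an $n$-dimensional lattice cannot be approximated within $O(n^{3/2})$ in polynomial time. Then every polynomial time lower bound closes none of the integrality gap on some instance where one cutset inequality closes all of it. For $C=2$ or $3$, the same holds with three inequalities.

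---

A planner who leases transmission lines or dispatches trucks must buy capacity in whole units. The resulting network loading problem has a weak linear programming relaxation, and exact methods depend on improving it. Magnanti, Mirchandani and Vachani (1991) compared two improvements. They showed that a Lagrangian bound equals the bound given by their arc residual capacity inequalities. They also found that their cutset inequalities did better in every category of test problem. However, they had to find violated cutsets by enumeration, and they suspected that separation was NP-hard.

Hard separation does not settle the matter, because a planner has no need for the cutset bound itself. Any valid bound that is at least as large would do, whether it comes from a wider class of inequalities, an extended formulation, or another Lagrangian relaxation. We show that all of these routes are blocked in the worst case.

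* **Universality (Theorem 3).** If $C$ may be large, cutset inequalities simulate all the rank one Chvátal-Gomory cuts of any 0-1 program in equality form.
* **Size of formulations (Theorem 5).** For each fixed $C\ge2$, a linear relaxation that implies the cutset inequalities can require $2^{|N|^{\Omega(1)}}$ constraints on a network with node set $N$. A semidefinite one can require superpolynomial size. These bounds are unconditional.
* **Arbitrary algorithms (Theorem 6 and Corollary 7).** Fix $C\ge2$ and an integer price ratio $1\le\rho<C$ between the two facilities. Under the lattice assumption in the abstract, no polynomial time algorithm can distinguish instances without an integrality gap from instances whose positive gap is closed by one cutset inequality (three if $C\le3$). This holds with polynomially bounded demands and costs.

The last result covers the telecommunications values $C=24$ and $\rho=8$, 9 or 10. It concerns the share of the gap that a bound closes, which is one of the performance measures of the 1991 study. The gap in our instances is a small part of the total cost, and Proposition 1 shows that this is unavoidable for fixed $C$.

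Section 1 sets out the model. Section 2 reviews earlier work and illustrates our construction. Section 3 states the simulation theorem on which the three results rest and derives the two polyhedral ones. Section 4 gives the reduction from lattices, and Section 5 lists open questions. The Appendix proves the simulation theorem.

## 1. The Loading Problem and Its Cutset Bound: Description and Formulation

We are given an undirected network with nodes $N$ and arcs $A$, and a set $K$ of commodities. Commodity $k$ has two end nodes and a positive integer demand $d_k$. On arc $e$ we may load $x_e$ facilities of capacity 1 at cost $a_e$ each, and $y_e$ facilities of integer capacity $C\ge2$ at cost $b_e$ each.

A *design* is a real vector $(x,y)\ge0$ for which all demands can be routed simultaneously, with fractional flows allowed, so that the total flow on each arc $e$ is at most $x_e+Cy_e$. The two facility loading problem is

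$$\text{minimize } a\cdot x+b\cdot y\quad\text{over all integer designs }(x,y).$$

An instance has *breakeven point* $\rho$ if $b=\rho a$.

For $S\subseteq N$, let $X_S$ and $Y_S$ be the sums of $x_e$ and $y_e$ over the arcs with exactly one end in $S$. Let $D_S$ be the total demand of the commodities with exactly one end in $S$, and let $r_S\in\{1,\dots,C\}$ be congruent to $D_S$ modulo $C$. Every design satisfies $X_S+CY_S\ge D_S$. From this inequality and integrality alone, Magnanti, Mirchandani and Vachani derive the *cutset inequality*

$$X_S+r_SY_S\ge r_S\lceil D_S/C\rceil. \tag{1}$$

By their Theorem 4, it defines a facet of the mixed integer polyhedron when $D_S>0$ and both sides of the cut are connected. Our networks will be complete, so the connectivity condition always holds.

Let $P_{LP}$ be the set of designs, $P_{CUT}$ the set of designs that satisfy all the inequalities (1), and $P_I$ the convex hull of the integer designs. The minimum costs over these sets satisfy $z_{LP}\le z_{CUT}\le z_{IP}$.

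For an integer $t$, let $[t]\in\{0,\dots,C-1\}$ be its residue modulo $C$. Multiplying (1) by $C/r_S$ shows that it implies

$$(X_S+CY_S-D_S)+CX_S\ge[-D_S]. \tag{2}$$

## 2. Competing with the Cutset Bound: Motivation

Arc residual capacity inequalities can be separated in linear time (Atamtürk and Rajan, 2002), so the Lagrangian bound is computable in polynomial time. Cutset separation is related to the maximum cut problem and is NP-hard (see Barahona, 1996, and Bienstock et al., 1998). General purpose solvers therefore search for cutsets heuristically (Achterberg and Raack, 2010). Several wider classes contain the cutset inequalities, including flow-cutset and partition inequalities; Atamtürk and Günlük (2017) survey them.

In other problems, enlarging a class has made it tractable. The clique inequalities for stable sets are hard to separate, yet a small semidefinite program implies all of them (Grötschel, Lovász and Schrijver, 1988). Letchford (2000) separates a superclass of the comb inequalities on planar support graphs. For cutsets, a simple argument gives an approximate result of this kind.

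**Proposition 1.** *For each integer $k\ge1$, there is a linear programming relaxation, of size $(2|K|+1)^{kC}$ times a polynomial, whose value is at least $\frac{k}{k+1}z_{CUT}$.*

**Proof.** Take a nonempty set of commodities with total demand $D<kC$, and let $r\in\{1,\dots,C\}$ be congruent to $D$. Select one end of each of these commodities so that no node is both a selected and an unselected end. Require the capacities $x+ry$ to admit a flow of $r\lceil D/C\rceil$ from the selected ends to the unselected ends. The derivation of (1) and the max-flow min-cut theorem show that every integer design meets this requirement.

Add all these requirements to the linear programming relaxation. They imply (1) whenever $D_S<kC$. Now multiply a feasible point by $1+1/k$. If $D_S\ge kC$, the new point satisfies $X_S+CY_S\ge D_S+C$, which implies (1). So the new point lies in $P_{CUT}$. ⊗

We cannot expect NP-hardness to rule out an exact version. A cheap integer design certifies that $z_{IP}$ is small, and a short list of cutsets certifies that $z_{CUT}$ is large. If distinguishing the two situations were NP-hard, then NP would equal coNP. Boyd and Pulleyblank made the corresponding observation for polytopes of Chvátal rank one (see Cornuéjols, Lee and Li, 2020).

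The closest earlier work is by Del Pia (2026), who showed that 0-1 programming over polytopes of Chvátal rank one is as hard as lattice problems. The connection between rank one cuts and lattice hardness is therefore not new here. In that setting, the constraints of the polytope encode the problem and every Chvátal-Gomory cut is available. In ours, the linear programming relaxation is a collection of shortest path problems, and the only cuts available round the demand across a node set modulo a constant. Theorem 3 relates the two settings only for exponentially large $C$, so Section 4 gives a separate reduction.

We borrow three other ideas. Short dual lattice vectors serve as certificates in Lagarias, Lenstra and Schnorr (1990). Goldreich et al. (1999) locate a shortest vector through the residue of one of its coefficients. Itai (1978) removes large coefficients by means of carries when he reduces linear programming to two-commodity flow. For a universality theorem about integer hulls, as opposed to closures, see Billera and Sarangarajan (1996).

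### An Example

Consider a square with two *rungs* $u_0w_0$ and $u_1w_1$ of equal length, and two *rails* $u_0u_1$ and $w_0w_1$ of equal length. Place a demand $R$ between $u_0$ and $w_1$, and another between $w_0$ and $u_1$. Each commodity has two shortest paths, one over each rung.

For any real $\lambda$ with $|\lambda|\le R$, send $(R+\lambda)/2$ units of each commodity over the first rung and the rest over the second. The loads are

$$R+\lambda\ \text{ on the first rung},\qquad R-\lambda\ \text{ on the second rung},\qquad R\ \text{ on each rail}. \tag{3}$$

Thus the square moves load from one rung to the other at no cost. On the other hand, a cut that meets no shortest path twice must contain both rungs or neither. The square therefore imposes a linear equation on such cuts, and $\lambda$ acts as the multiplier of that equation. We will use squares to impose an arbitrary system of equations.

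## 3. Polyhedral Results

### 3.1 Remainder systems

A *remainder system* has variables $\xi=(\alpha,\omega)$. The components of $\alpha$ are the *choice variables* (there is at least one), and those of $\omega$ are the *free variables*. The data, written in binary, are:

* an integer matrix $E$ and an integer vector $g$, which act on $\xi$;
* a partition of the choice variables into *groups*, with a positive integer $U_J$ for each group $J$;
* a positive integer $W$.

Let $\Sigma$ be the set of vectors $s\ge0$, indexed by the choice variables, whose components add up to $U_J$ on each group $J$.

A *certificate* is a solution of $E\xi=0$ in which $\alpha$ is a 0-1 vector and $\omega$ is an integer vector with $\|\omega\|_\infty\le W$. A vector $\theta$ *balances* $s\in\Sigma$ if

$$2\alpha\cdot s-g\cdot\xi=C\,\theta\cdot\xi\qquad\text{for all real }\xi\text{ with }E\xi=0. \tag{4}$$

If an integer $\theta$ balances $s$, then $2\alpha\cdot s\ge[g\cdot\xi]$ for every certificate. The next theorem turns these inequalities into cutset inequalities.

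Given positive arc lengths $\ell$, let $\delta_k$ be the distance between the ends of commodity $k$. The *waste* of a design is

$$\eta=\Big(\ell\cdot(x+Cy)-\sum_k d_k\delta_k\Big)+\sum_e x_e .$$

Both terms are nonnegative. The designs with no waste therefore form a face $F$ of $P_{LP}$.

**Theorem 2.** *From a remainder system and a capacity $C\ge2$, we can construct in polynomial time a complete network with demands and with integer lengths $1\le\ell_e\le4|N|$. Each design has one or more members of $\Sigma$ associated with it, called its splits, so that the following hold.*

1. *From each certificate $\xi$ we can compute a node set $S$ with $D_S\equiv-g\cdot\xi\pmod C$ such that, for every design and each of its splits $s$,*
$$|X_S+CY_S-D_S-2\alpha\cdot s|\le|A|\,\eta .$$

2. *From each integer solution $\xi$ of $E\xi=0$ we can compute $\varphi\in\mathbb Z^A$ and a number $\varphi_0$, with $\|\varphi\|_1\le|A||N|\,\|\xi\|_1$, such that, for every design and each of its splits $s$,*
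$$|\varphi\cdot(x+Cy)-\varphi_0-2\alpha\cdot s|\le\|\varphi\|_1\,\eta .$$

3. *Every $s\in\Sigma$ is a split of some design in $F$. If an integer vector balances $s$, this design can be chosen integer.*

*The computations in parts 1 and 2 take polynomial time, and each demand is one of the $U_J$ or is at most $3C|N|$. If we give up this bound on the demands, we can also ensure the following.*

4. *There is an affine map $\Psi$ with integer coefficients such that, whenever $\theta$ balances $s$ and $\|\theta\|_\infty\le1$, the vector $\Psi(\theta)$ is a design in $F$ with split $s$.*

**Proof.** The proof is given in the Appendix.

Since $X_S\le\eta$, part 1 and inequality (2) show that any design satisfying the cutset inequality of a certificate $\xi$ also satisfies

$$2\alpha\cdot s\ge[g\cdot\xi]-(|A|+C)\,\eta. \tag{5}$$

We sometimes add a *spare* to a group. This is a choice variable that one of the equations sets to zero. Its component of $s$ does not affect (4), and it absorbs the unused part of $U_J$.

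### 3.2 Chvátal closures

The first Chvátal closure of a nonempty rational polytope $P\subseteq\mathbb R^n$ is

$$P'=\Big\{z\in P:\ \pi\cdot z\ge\big\lceil\min_{z'\in P}\pi\cdot z'\big\rceil\text{ for all }\pi\in\mathbb Z^n\Big\}.$$

**Theorem 3.** *Let $M$ and $h$ be integral, and suppose that $P=\{z\in[0,1]^n:Mz=h\}$ is nonempty. In polynomial time we can construct a network, demands and a capacity $C$ (written in binary), a face $F$ of $P_{LP}$, and an affine map $\Phi$ such that*

$$\Phi(F\cap P_{CUT})=P'\qquad\text{and}\qquad\Phi(F\cap P_I)=\operatorname{conv}(P\cap\mathbb Z^n).$$

**Proof.**

*Construction.* Let $H=1+\sum|M_{ij}|+\sum|h_i|$ and $\Delta=H^n$. Then $\Delta$ bounds the absolute values of the subdeterminants of $M$. Let $Q=2^L$ be the least power of two above $\Delta H$, and set $C=2Q$ and $W=Q$.

Define $w_0=1$ and $w_l=2^{l-1}$ for $1\le l\le L$. Then $w_l=w_0+\dots+w_{l-1}<Q$ for $l\ge1$. The weights add up to $Q$, and every integer from 0 to $Q$ is the sum of a subset of them.

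For $1\le j\le n$ and $0\le l\le L$, form a group of two choice variables $\alpha^+_{jl},\alpha^-_{jl}$ with total $w_l$. Write the corresponding components of $s$ as $s_{jl}$ and $w_l-s_{jl}$. The free variables are a vector $u$, indexed by the rows of $M$, and a vector $\pi\in\mathbb R^n$. The equations and the vector $g$ are given by

$$\sum_l w_l(\alpha^+_{jl}-\alpha^-_{jl})=(M^Tu)_j+Q\pi_j\quad(1\le j\le n),\qquad g\cdot\xi=2\Big(\sum_{j,l}w_l\alpha^-_{jl}+u\cdot h\Big).$$

Apply Theorem 2, including part 4. In the certificates below, variables that we do not mention are zero.

Let $S_j$ be the node set of the certificate with $\pi_j=1$ and $\alpha^+_{jl}=1$ for all $l$. Its demand is a multiple of $C$, so $\Phi_j=Y_{S_j}-D_{S_j}/C$ has integer coefficients. On $F$, part 1 gives $\Phi_j=\sum_l s_{jl}/Q$.

*The image of $F\cap P_{CUT}$ contains $P'$.* For $z\in P$, put $s_{jl}=w_lz_j$. On the solutions of the equations, $2\alpha\cdot s-g\cdot\xi=C\pi\cdot z$. So $s$ is balanced by the vector $\theta(z)$ that equals $z$ on the coordinates of $\pi$ and is zero elsewhere. The design $\Psi(\theta(z))$ lies in $F$, and $\Phi$ maps it to $z$.

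For any node set $S$, the value of $Y_S$ at this design is an affine function of $z$ with integer coefficients. Since $x=0$, this function is at least $D_S/C$ throughout $P$. It is therefore at least $\lceil D_S/C\rceil$ on $P'$. Hence the design lies in $P_{CUT}$ whenever $z\in P'$.

*The image lies in $P'$.* Take a design in $F\cap P_{CUT}$ and one of its splits $s$. By (5), every certificate satisfies

$$\sum_{j,l}\big(\alpha^+_{jl}s_{jl}+\alpha^-_{jl}(w_l-s_{jl})\big)\ge\Big(\sum_{j,l}w_l\alpha^-_{jl}+u\cdot h\Big)\bmod Q. \tag{6}$$

Fix $j$ and $l\ge1$. The certificate with $\alpha^-_{jl}=1$ and $\alpha^+_{jk}=1$ for all $k<l$ gives $\sum_{k<l}s_{jk}\ge s_{jl}$. Exchanging the two signs gives the reverse inequality. Thus $s_{jl}=w_lz_j$ for some $z\in[0,1]^n$, and $\Phi$ maps the design to this $z$.

For integer vectors $u$ and $\pi$, let $f(z)=\pi\cdot z+u\cdot(Mz-h)/Q$. We claim that

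$$f(z)\ge\Big\lceil\min_{[0,1]^n}f\Big\rceil. \tag{7}$$

Adding $Q$ to $u_i$ and subtracting row $i$ of $M$ from $\pi$ changes $f$ by an integer constant. We may therefore assume that $0\le u_i<Q$ for all $i$.

Let $\gamma=M^Tu+Q\pi$. If $\gamma_j\ge Q$, then (7) is the sum of $z_j\ge0$ and the same claim with $\pi_j$ lowered by one. If $\gamma_j\le-Q$, it is the sum of $-z_j\ge-1$ and the claim with $\pi_j$ raised by one. So we may also assume that $|\gamma_j|<Q$ for all $j$, and then $|\pi_j|\le H\le W$.

Represent each positive $\gamma_j$ with the variables $\alpha^+_{jl}$ and each negative $\gamma_j$ with the variables $\alpha^-_{jl}$. This gives a certificate. With $\gamma^-=\sum_j\max(-\gamma_j,0)$, inequality (6) reads

$$\gamma\cdot z+\gamma^-\ge(\gamma^-+u\cdot h)\bmod Q .$$

Subtract $\gamma^-+u\cdot h$ and divide by $Q$. The result is (7), because the minimum of $f$ on the cube is $-(\gamma^-+u\cdot h)/Q$.

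First apply (7) with $\pi=0$ and with $u$ equal to plus or minus a unit vector. The minimum exceeds $-1$, so $f(z)\ge0$. It follows that $Mz=h$.

Next let $\pi$ be any integer vector, and let $\zeta$ be the minimum of $\pi\cdot z'$ over $P$. By linear programming duality, there is a real vector $\mu$ for which the minimum of $\pi\cdot z'+\mu\cdot(Mz'-h)$ over the cube is $\zeta$. For $u=\lfloor Q\mu\rfloor$, the minimum of $f$ is at least $\zeta-H/Q>\zeta-1/\Delta$. The denominator of $\zeta$ is at most $\Delta$, so $\zeta-1/\Delta\ge\lceil\zeta\rceil-1$. Now (7) gives $\pi\cdot z\ge\lceil\zeta\rceil$. Hence $z\in P'$.

*Integer hulls.* The face $F\cap P_I$ is the convex hull of the integer designs in $F$. The map $\Phi$ takes each of them to an integer point of $P'$. Conversely, each integer $z\in P$ is the image of the integer design $\Psi(\theta(z))$. ⊗

### 3.3 The size of formulations

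From here on, $C$ is fixed.

**Proposition 4.** *Let $\mathcal B\subseteq\{0,1\}^q$. There is an instance, whose size and demands are polynomial in $q$, that has an integer design for each $\mathbf b\in\mathcal B$ and satisfies the following. If $\mathbf a\in\{0,1\}^q$ has an odd inner product with every member of $\mathcal B$, then some cutset inequality has slack $(\mathbf a\cdot\mathbf b-1)/2$ at the design of $\mathbf b$, for all $\mathbf b\in\mathcal B$.*

**Proof.** Choose $\mathbf b^1,\dots,\mathbf b^k\in\mathcal B$, with $k\le q+1$, so that the vectors $(\mathbf b^i,1)$ span all the vectors $(\mathbf b,1)$ modulo 2.

Use one group, of total $Cq$, consisting of $\alpha_0,\alpha_1,\dots,\alpha_q$ and a spare. Impose the equations $\sum_{j\ge1}\mathbf b^i_j\alpha_j-\alpha_0=2\omega_i$ for $1\le i\le k$. Set $g\cdot\xi=(C-1)\alpha_0$ and $W=q$.

Let $\mathbf b\in\mathcal B$. By the choice of the $\mathbf b^i$, there is an integer $\theta$ such that $\sum_{j\ge1}\mathbf b_j\alpha_j-\alpha_0=2\theta\cdot\xi$ on the solutions of the equations. This $\theta$ balances the vector $s$ given by $2s_0=C/2-1$ and $2s_j=C\mathbf b_j/2$. Part 3 of Theorem 2 supplies an integer design in $F$ with split $s$.

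The vector $\mathbf a$ extends to a certificate with $\alpha_0=1$. Its node set has $D_S\equiv1\pmod C$, so $r_S=1$. At the design of $\mathbf b$ we have $X_S=0$, and part 1 gives

$$CY_S-D_S=C(\mathbf a\cdot\mathbf b-1)/2+C-1 .$$

Therefore $Y_S-\lceil D_S/C\rceil=(\mathbf a\cdot\mathbf b-1)/2$. ⊗

Call a formulation *cutset dominating* if its projection onto $(x,y)$ contains all integer designs and satisfies all the inequalities (1). It may use any number of additional variables and equations. Its size is the number of linear inequalities or, in the semidefinite case, the order of the matrix.

**Theorem 5.** *Fix $C\ge2$.*

1. *On some family of instances with polynomially bounded demands, every cutset dominating linear formulation has size $2^{|N|^{\Omega(1)}}$.*
2. *On some such family, no cutset dominating semidefinite formulation has size polynomial in $|N|$.*

**Proof.** Suppose a convex set has a linear (semidefinite) formulation of size $m$. Then any matrix of slacks of valid inequalities at points of the set has nonnegative (positive semidefinite) rank at most $m+1$ (Yannakakis, 1991; Gouveia, Parrilo and Thomas, 2013).

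For part 1, let $\mathcal B$ consist of the perfect matchings of the complete graph on $n$ nodes, with $n$ even. Let $\mathbf a$ range over the cuts of the node sets of odd size. All the inner products are odd. Rothvoss (2017) proved that the resulting matrix $(\mathbf a\cdot\mathbf b-1)$ has nonnegative rank $2^{\Omega(n)}$. Proposition 4 completes this part.

For part 2, take a regular expander of fixed degree $d$ with $m$ edges, and put a 0-1 variable on each edge. At each node, prescribe the parity of the sum of the incident variables, so that the prescribed parities have an odd total. Every assignment violates an odd number of these equations; write this number as $2f+1$.

Grigoriev (2001) proved that sum-of-squares refutations of these equations need degree $\Omega(m)$. Writing $f$ as a sum of squares on $\{0,1\}^m$ gives such a refutation, so $f$ has sum-of-squares degree $\Omega(m)$. Theorem 1.8 of Lee, Raghavendra and Steurer (2015) states that if this degree is $t+2$ and $n\ge2m$, then the matrix with entries $f(z_I)$ has positive semidefinite rank at least $c(n/\log n)^{t/4}$. Here $I$ ranges over the $m$-subsets of $\{1,\dots,n\}$, $z$ ranges over $\{0,1\}^n$, and $c>0$ depends only on $f$.

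Index coordinates by the $2\binom nd$ parity equations on $d$ of the $n$ variables. Let $\mathbf b^z$ mark the equations that $z$ violates. Let $\mathbf a^I$ mark the equations of the expander when its variables are placed on $I$. Then $\mathbf a^I\cdot\mathbf b^z=2f(z_I)+1$. The instance that Proposition 4 builds from the vectors $\mathbf b^z$ has size polynomial in $n$ and does not depend on $m$. Since $m$ is arbitrary, part 2 follows. ⊗

A recent preprint (OpenAI, 2026) gives an exponential lower bound for semidefinite formulations of the perfect matching polytope. Granting that result, the bound in part 1 holds for semidefinite formulations as well.

## 4. Computational Complexity Results

### 4.1 The reduction from lattices

A nonsingular integer $n\times n$ matrix $G$ generates the lattice $\Lambda=G\mathbb Z^n$, whose dual is $\Lambda^*=G^{-T}\mathbb Z^n$. Let $\lambda_1$ be the Euclidean length of a shortest nonzero vector of $\Lambda$. Given $G$ and a rational $\tau>0$, the problem GapSVP$(\gamma)$ is to distinguish $\lambda_1\le\tau$ from $\lambda_1>\gamma\tau$.

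To our knowledge, no classical polynomial time algorithm solves this problem for any $\gamma$ polynomial in $n$. Its hardness is a basic assumption of lattice cryptography (see Regev, 2009). We need one published result about lattices.

> (Banaszczyk, 1993.) Every point of $\mathbb R^n$ is within distance $n/(2\lambda_1)$ of $\Lambda^*$.

Call a loading instance *flat* if $z_{IP}=z_{LP}$. Call it *closable* if $z_{IP}>z_{LP}$ and adding one suitable cutset inequality (three if $C\le3$) raises the value of the linear programming relaxation to $z_{IP}$.

**Theorem 6.** *Fix integers $C\ge2$ and $1\le\rho<C$. From $(G,\tau)$ we can construct in polynomial time a list of instances with capacity $C$, breakeven point $\rho$, and positive integer demands and costs bounded by a polynomial in $|N|$, such that:*

1. *If $\lambda_1\le\tau$, some instance on the list is flat.*
2. *If $\lambda_1>24Cn^{3/2}\tau$, every instance on the list is closable, with $z_{IP}=z_{LP}+\rho$.*

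**Proof.** A short vector of $\Lambda$ will yield an integer design. A short vector of $\Lambda^*$ will yield a cutset.

*Parameters.* Let $(k,\kappa)=(1,3)$ if $C\ge4$, and $(k,\kappa)=(3,1)$ otherwise. In both cases $k\kappa=3$ and $\kappa<C$. Fix a prime $Q\ge6C$ and an integer $m$ for which $\varepsilon=\kappa-Cm/Q$ lies in $[1/3,1/2]$.

Let $\Delta$ be the least positive multiple of $|\det G|$ with $Q\Delta\ge24C\sqrt n\,\tau$. Define the integer $L\ge0$ by

$$\frac{Q\Delta}{48C\sqrt n\,\tau}<2^L\le\frac{Q\Delta}{24C\sqrt n\,\tau}. \tag{8}$$

*The remainder system.* The list has one instance for each $i\in\{1,\dots,n\}$ and $t\in\{0,\dots,Q-1\}$. Its system consists of $k$ disjoint copies of the following block.

The choice variables are $\alpha_0$, $\alpha_1$, and $\alpha^+_{jl},\alpha^-_{jl}$ for $1\le j\le n$ and $0\le l\le L$. The free variables are $\omega\in\mathbb R^n$ and $\nu\in\mathbb R$. Let $\mathbf e_i$ be the $i$th unit vector, and abbreviate $h_j=\sum_l2^l\alpha^+_{jl}-2^L\alpha_0$. The equations are

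$$\alpha^+_{jl}+\alpha^-_{jl}=\alpha_0,\qquad G^Th=\Delta(t\alpha_0\mathbf e_i+Q\omega),\qquad\alpha_1=\alpha_0+C\nu. \tag{9}$$

Each block contributes $\kappa\alpha_0$ to $g\cdot\xi$. Set $W=1+2^L\sum_{j,j'}|G_{jj'}|$.

There are two groups, each with a spare and with total 1. The *paid group* contains the copies of $\alpha_1$. The *main group* contains all the other choice variables of the blocks. Let $\chi(s)$ be twice the sum of the components of $s$ on the copies of $\alpha_1$. Apply Theorem 2 without part 4.

*Costs.* Apply part 2 of Theorem 2 to the solution that has $\alpha_1=C$ and $\nu=1$ in every block and is zero elsewhere. We obtain

$$|\varphi\cdot(x+Cy)-\varphi_0-C\chi(s)|\le\|\varphi\|_1\eta .$$

Put $V=2C\big(\|\varphi\|_1+3C(|A|+C)\big)$, $a=V\ell+\varphi$ and $b=\rho a$. These costs are polynomially bounded, and $a_e\ge V/2$. We have

$$\frac C\rho(a\cdot x+b\cdot y)=V\ell\cdot(x+Cy)+\Big(\frac C\rho-1\Big)a\cdot x+\varphi\cdot(x+Cy).$$

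Since $C/\rho-1\ge1/C$, the first two terms on the right add up to at least $V\sum d_{k'}\delta_{k'}+V\eta/(2C)$, where the sum is over all commodities $k'$. Let $z_0=(\rho/C)(V\sum d_{k'}\delta_{k'}+\varphi_0)$. Then

$$a\cdot x+b\cdot y\ge z_0+\rho\big(\chi(s)+3(|A|+C)\eta\big), \tag{10}$$

with equality on $F$. By part 3, some design in $F$ has a split with $\chi(s)=0$. Hence $z_{LP}=z_0$.

There is always an integer design of cost $z_0+\rho$. If $k=1$, let $2s$ equal 2 on $\alpha_0$ and 1 on $\alpha_1$. If $k=3$, let $2s$ equal 1 on $\alpha_0$ in two blocks and on $\alpha_1$ in the third. The rest of the paid group's total goes to its spare. In both cases $\chi(s)=1$, and $2\alpha\cdot s-g\cdot\xi$ equals $\alpha_1-\alpha_0=C\nu$ for one block. So an integer vector balances $s$, and part 3 applies.

*Case 1: $\lambda_1\le\tau$.* Let $w=G\zeta$ be a shortest nonzero vector of $\Lambda$. Some component $\zeta_i$ is not divisible by $Q$, since otherwise $w/Q$ would be a shorter lattice vector. Choose $t$ so that $t\zeta_i=m+Qm'$ for an integer $m'$, and consider the instance $(i,t)$.

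Take the inner product of the middle equation of (9) with $\zeta$ and multiply by $C/(Q\Delta)$. This shows that every real solution satisfies, in each block,

$$\Big(\varepsilon\alpha_0+\frac{C}{Q\Delta}\,w\cdot h\Big)-\kappa\alpha_0=C(m'\alpha_0+\zeta\cdot\omega). \tag{11}$$

Let $c_{jl}=C2^lw_j/(Q\Delta)$. By (8) and $\|w\|_1\le\sqrt n\,\tau$, the sum $\sigma=\sum|c_{jl}|$ is at most $1/12$. The first parenthesis in (11) equals

$$\Big(\varepsilon-\sum_jc_{jL}\Big)\alpha_0+\sum_{j,l}c_{jl}\alpha^+_{jl}.$$

Whenever $c_{jl}<0$, use (9) to replace $c_{jl}\alpha^+_{jl}$ by $|c_{jl}|(\alpha^-_{jl}-\alpha_0)$. The coefficient of $\alpha_0$ is then at least $\varepsilon-2\sigma>0$. So all the coefficients are nonnegative, and their sum is at most $\varepsilon+2\sigma\le2/3$.

Use these coefficients as the components of $2s$ in every block. Over all blocks they add up to at most 2, so the spares complete them to a member of $\Sigma$ with $\chi(s)=0$. By (11), an integer vector balances $s$. Part 3 gives an integer design in $F$, and it costs $z_0$. The instance is flat.

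*Case 2: $\lambda_1>24Cn^{3/2}\tau$.* Consider any instance $(i,t)$. By Banaszczyk's theorem, the coset $tG^{-T}\mathbf e_i+Q\Lambda^*$ contains a vector $u$ with

$$\|u\|\le\frac{Qn}{2\lambda_1}<\frac{Q}{48C\sqrt n\,\tau}.$$

The vector $h=\Delta u$ is integral because $\det G$ divides $\Delta$. By (8), $|h_j|<2^L$ for all $j$.

In one block, set $\alpha_0=\alpha_1=1$ and $\nu=0$. Let the $\alpha^+_{jl}$ be the binary digits of $h_j+2^L$, and let $\alpha^-_{jl}=1-\alpha^+_{jl}$. Let $\omega=(G^Tu-t\mathbf e_i)/Q$, which is integral and bounded by $W$. With zeros in the other blocks, this is a certificate with $[g\cdot\xi]=\kappa$. We obtain $k$ such certificates, one for each block.

Suppose a design satisfies their $k$ cutset inequalities, and add the corresponding inequalities (5). The certificates have disjoint supports, and the main group has total 1. Therefore

$$2+\chi(s)\ge3-3(|A|+C)\eta .$$

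By (10), the design costs at least $z_0+\rho$. An integer design attains this cost, so the instance is closable. ⊗

### 4.2 Consequences for solution methods

**Corollary 7.** *Fix integers $C\ge2$ and $1\le\rho<C$, and assume that GapSVP$(24Cn^{3/2})$ has no polynomial time algorithm. The following hold for instances with capacity $C$, breakeven point $\rho$, and polynomially bounded data.*

1. *Every polynomial time algorithm that always returns a lower bound on $z_{IP}$ returns at most $z_{LP}$ on some closable instance.*
2. *No polynomial time algorithm computes $z_{IP}$ on all instances with $z_{CUT}=z_{IP}$.*
3. *No algorithm returns a number between $\frac{k}{k+1}z_{CUT}$ and $z_{IP}$ in time polynomial in $k$ and the size of the instance.*
4. *No class of valid inequalities for $P_I$ that implies the cutset inequalities can be separated in polynomial time, even if the points to be separated lie in $P_{LP}$.*

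**Proof.** In each case, an algorithm contradicting the statement would distinguish the flat instances of Theorem 6 from the closable ones, and so would solve the lattice problem.

For part 1, a valid bound cannot exceed $z_{LP}$ on a flat instance. For part 2, both kinds of instance have $z_{CUT}=z_{IP}$. For part 3, take $k=\lfloor z_{LP}\rfloor+1$, which is polynomially bounded and gives $\frac{k}{k+1}(z_{LP}+\rho)>z_{LP}$.

For part 4, let $\Pi$ be the convex hull of the integer designs of cost $z_{LP}$. Its vertices have polynomial encoding length. The ellipsoid method therefore decides whether $\Pi$ is empty with polynomially many separation queries (Grötschel, Lovász and Schrijver, 1988).

If a query point is not an optimal solution of the linear programming relaxation, separate it by linear programming. Otherwise call the supposed separation routine. On a closable instance the routine always finds a violated inequality, so if it ever finds none, we stop and answer that the instance is not closable. If that never happens, all our answers were valid for $\Pi$, and the method decides whether the instance is flat. ⊗

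Part 1 places no restriction on how the bound is obtained. It covers every Lagrangian relaxation whose dual can be solved in polynomial time, and every combination of such a relaxation with polynomially separable cuts.

## 5. Conclusions

Arc residual capacity inequalities reproduce a Lagrangian bound that is computable in polynomial time. Cutset inequalities behave quite differently. With large capacities they simulate Chvátal closures of 0-1 programs. With any fixed capacity $C\ge2$, no linear or semidefinite relaxation of polynomial size implies them on all instances. Under the lattice assumption, no polynomial time bound always matches them, and the loading problem remains hard even on the instances for which they leave no gap.

These are worst case results, proved for networks with many commodities and specially chosen costs. Three questions remain. Does Theorem 6 hold for planar networks, or for costs that are affine in Euclidean distance? Can the low capacity facilities, which our constructions leave unused, extend Theorem 3 to split closures? And can the factor $C$ be removed from the exponent in Proposition 1?

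## Appendix

**Proof of Theorem 2.** We first replace the remainder system by equations in 0-1 variables with small coefficients. We then build the network and verify the four parts.

**Step 1: bits.** Represent each choice variable $\alpha_j$ by two *twin* bits, with an equation saying that they agree; $\alpha_j$ is the value of the first twin. Represent each free variable as $\sum_{l=0}^{\lfloor\log_2W\rfloor}2^l(v^+_l-v^-_l)$, using bits of its own. Thus $\xi=\Gamma v$ for an integer matrix $\Gamma$. Let $p_0$ be the number of bits so far. Bits added later receive zero columns in $\Gamma$.

Consider a row $\sum_i\beta_iv_i=0$ of $E\Gamma v=0$. Write $\beta_i=\sum_{l<L}2^l\beta_{il}$ with $\beta_{il}\in\{0,\pm1\}$. Replace the row by

$$\sum_i\beta_{il}v_i+c_l-2c_{l+1}=0\qquad(0\le l<L). \tag{A.1}$$

Here $c_0=c_L=0$, and each other carry $c_l$ is a sum of $p_0$ new bits minus a sum of $p_0$ further new bits.

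Adding the equations (A.1) with weights $2^l$ recovers the row. Conversely, suppose that integers $v_i$ satisfy the row. Then the numbers

$$c_l=2^{-l}\sum_{l'<l}2^{l'}\sum_i\beta_{il'}v_i=-\sum_{l'\ge l}2^{l'-l}\sum_i\beta_{il'}v_i$$

satisfy (A.1). They are integers by the second expression. By the first, $|c_l|$ is at most the sum of $|v_i|$ over the bits that appear in the row.

Finally, introduce a *dummy* bit $v_*$, and add a multiple of it to each equation so that the coefficients sum to zero. Call the resulting system $Bv=0$; then $B\mathbf 1=0$. Repeating bits and adding $v_*$ to both sides as needed, write every equation as

$$\text{a sum of }T\text{ bits}=\text{a sum of }T\text{ bits},$$

with the same polynomially bounded $T\ge2$. The corresponding row of $B$ is the left side minus the right side. Let $n_i$ be the number of occurrences of bit $i$ in these sums.

Call $v$ *proper* if $Bv=0$ and $v_*=0$. We have established three facts.

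(i) If a real vector $v$ is proper, then its twins agree and $E\Gamma v=0$.

(ii) Every certificate equals $\Gamma v$ for a proper 0-1 vector $v$.

(iii) Every integer solution of $E\xi=0$ equals $\Gamma v$ for a proper integer $v$ with $\|v\|_\infty\le\|\xi\|_1$. To see this, place the value of each free variable and each carry on a single bit of weight one.

For $s\in\Sigma$, let $\hat s$ equal $s_j$ on both twins of $\alpha_j$ and zero on the other bits. Then $\mathbf 1\cdot\hat s=2\sum_JU_J$. Define $\hat g$, with entries in $\{0,\dots,C-1\}$, by the following congruences modulo $C$: $\hat g\equiv\Gamma^Tg$ on all bits but the dummy, and $\mathbf 1\cdot\hat g\equiv2\sum_JU_J$.

Given $\theta$, define $\hat\theta$ on all bits but the dummy by $C\hat\theta=C\Gamma^T\theta+\Gamma^Tg-\hat g$. Define its dummy entry by $C\,\mathbf 1\cdot\hat\theta=2\sum_JU_J-\mathbf 1\cdot\hat g$. The map $\theta\mapsto\hat\theta$ is affine with integer coefficients.

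(iv) If $\theta$ balances $s$, then some real vector $\lambda$ satisfies

$$\hat s-\hat g+B^T\lambda=C\hat\theta. \tag{A.2}$$

Indeed, $\hat s-\hat g-C\hat\theta$ is orthogonal to $\mathbf 1$ by construction. It is orthogonal to every proper vector by (i) and (4). These vectors span the kernel of $B$, so $\hat s-\hat g-C\hat\theta$ lies in the row space of $B$.

**Step 2: the network.** Give each bit a *bit arc* of length $T$, and call its ends the tail and the head. These arcs have no nodes in common, except as follows. Each group $J$ has two nodes $o_J$ and $o'_J$, and a node $m_j$ for each $j\in J$. The twins of $\alpha_j$ have tails $o_J$ and $o'_J$, respectively, and the common head $m_j$.

For each occurrence of a bit in an equation, add a *branch*. This is a path of $T$ arcs of length 1, with new inner nodes, from the tail of the bit to its head.

For each equation and each pair $t,t'\in\{1,\dots,T\}$, add a *ladder*. Its first rung $u_0w_0$ is arc number $t'$ of the $t$th branch on the left side. Its last rung $u_3w_3$ is arc number $t$ of the $t'$th branch on the right side. In both rungs, $u$ is the end nearer the tail. Add two middle rungs $u_1w_1$ and $u_2w_2$ of length 1 on new nodes. For $i=1,2,3$, add rails $u_{i-1}u_i$ and $w_{i-1}w_i$ of length $3T$. The ladder consists of three squares, and every branch arc belongs to exactly one ladder.

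Join all remaining pairs of nodes by *idle* arcs of length $4T$. Note that $T\le|N|$.

Let $R$ be a positive multiple of $C$. We take $R=C$ unless part 4 is required. There are three kinds of commodity:

* for each group $J$, a demand $U_J$ between $o_J$ and $o'_J$;
* for each bit $i$, a demand $(2n_i+1)R-\hat g_i$ between its tail and its head;
* for each square, a demand $R$ across each of its two diagonals.

Since $n_i\le|N|$, the stated bound on the demands holds when $R=C$.

**Step 3: shortest paths.** Call the components that remain after deleting the rails and idle arcs *cells*. Rails and idle arcs are longer than $2T$, so the shortest paths of the first two kinds of commodity stay within one cell. For a bit commodity, they are its bit arc and its branches. For a group commodity, they pass through one node $m_j$ and use the bit arc or a branch of each twin of $\alpha_j$.

A diagonal commodity has two paths of length $3T+1$ in its own square. A shortest path therefore uses no idle arc and at most one rail. The ends of the commodity lie in different cells, at least one of which is a middle rung. The only rails between these two cells are the two rails of the square. Hence the two paths in the square are the only shortest paths.

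A *shortest routing* is a routing of all the demands on shortest paths. Its *split* is the vector $s\in\Sigma$ in which $s_j$ is the amount of the group commodity sent through $m_j$.

Now take any design and any feasible routing on simple paths. Move all flow that is not on a shortest path to shortest paths, in any way and without regard to capacity. The split of any shortest routing obtained in this manner is, by definition, a split of the design.

The lengths are positive integers. So the total unused capacity in the original routing, plus the amount of flow moved, is at most $\eta$. Moving one unit of flow changes the $\varphi$-weighted load by at most $\|\varphi\|_1$, for any $\varphi\in\mathbb R^A$. Hence the arc loads $\bar f$ of the shortest routing satisfy

$$|\varphi\cdot(x+Cy)-\varphi\cdot\bar f|\le\|\varphi\|_1\,\eta\qquad\text{for all }\varphi\in\mathbb R^A. \tag{A.3}$$

**Step 4: parts 3 and 4.** Let $s\in\Sigma$, and let $\lambda$ assign a number in $[-R,R]$ to each equation. Route the commodities as follows, where $\lambda$ denotes the number of the relevant equation.

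* Each group commodity sends $s_j$ through $m_j$ on the two bit arcs.
* Each bit commodity sends $R-\lambda$ on each of its left branches, $R+\lambda$ on each of its right branches, and the remainder on its bit arc. The remainder is at least $R-\hat g_i>0$.
* Each square is routed as in (3), with the rung nearer the left branch as its first rung.

This is a shortest routing with split $s$. Every rail carries $R$, every rung carries $2R$, and the idle arcs carry nothing. Bit arc $i$ carries

$$(n_i+1)R+(\hat s-\hat g+B^T\lambda)_i. \tag{A.4}$$

Setting $x=0$ and $y$ equal to the loads divided by $C$ gives a design in $F$ with split $s$. The choice $\lambda=0$ proves the first sentence of part 3.

Suppose that an integer $\theta$ balances $s$. Take $\lambda$ from (A.2) and reduce each of its components modulo $C$ to the interval $[0,C)$. Since $B$ is integral, the loads (A.4) are still multiples of $C$. The design is then integer, which completes part 3.

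For part 4, the entries of $\hat s-\hat g-C\hat\theta$ have a computable bound of polynomial encoding length when $\|\theta\|_\infty\le1$. By Cramer's rule, so do the entries of a basic solution $\lambda$ of (A.2). Choose $R$ at least as large as this bound. The design above then has $y=(n_i+1)R/C+\hat\theta_i$ on bit arc $i$, and constant integer values elsewhere. This formula defines $\Psi$.

**Step 5: part 1.** Given a certificate, take $v$ as in (ii). In each equation, the two sides have equally many occurrences of value 1. Pair them off as *partners*. The set $S$ consists of:

* the heads of the bits of value 1;
* on each branch of value 1, the nodes after the arc whose ladder leads to the partner branch;
* in each ladder, $u_1$ and $u_2$ if $u_0\in S$, and $w_1$ and $w_2$ if $w_0\in S$.

No tail lies in $S$, and twins agree. So the cut meets the bit arc and each branch of bit $i$ exactly $v_i$ times.

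If a ladder joins partners, then all its nodes $u$ are outside $S$ and all its nodes $w$ are inside, so none of its rails is cut. In any other ladder, none of the rungs is cut.

Consequently, each shortest path of a bit commodity or a diagonal commodity crosses the cut at most once. It crosses exactly when the cut separates its ends. The ends of a group commodity are not separated, and a shortest path through $m_j$ crosses $2\alpha_j$ times. Every shortest routing with split $s$ thus places the load $D_S+2\alpha\cdot s$ on the cut. Applying (A.3) to the incidence vector of the cut gives the inequality in part 1.

To find $D_S$ modulo $C$, use the routing of Step 4 with $\lambda=0$. Its load on the cut is $(\hat s-\hat g)\cdot v=2\alpha\cdot s-\hat g\cdot v$, plus a multiple of $C$. Since $v_*=0$, we have $D_S\equiv-\hat g\cdot v\equiv-g\cdot\xi\pmod C$.

**Step 6: part 2.** Take $v$ as in (iii). For each equation, form a $T\times T$ integer matrix whose row sums are the values of the left occurrences and whose column sums are the values of the right occurrences. The two totals agree, so there is such a matrix supported on its first row and first column. Its entries are at most $T\|\xi\|_1$ in absolute value.

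Let $\varphi$ equal the $(t,t')$ entry of this matrix on the four rungs of ladder $(t,t')$. Let it equal $v_i$ on bit arc $i$, and zero on all other arcs. The stated bound on $\|\varphi\|_1$ follows.

Every branch of bit $i$ has $\varphi$-length $v_i$, and the two shortest paths of a diagonal commodity have the same $\varphi$-length. These commodities therefore contribute the same amount $\varphi_0$ to $\varphi\cdot\bar f$ in every shortest routing. A shortest group path through $m_j$ has $\varphi$-length $2\alpha_j$. Thus $\varphi\cdot\bar f=\varphi_0+2\alpha\cdot s$, and (A.3) completes the proof. ⊗
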